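# Uniform Random Placement with Distinct Cache Capacities: A Square-Root Threshold for Optimality among Decentralized Uncoded Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ large files serves $K$ users with cache capacities $M_1\le\dots\le M_K<N$ over a shared link. Uniform random placement supports the worst-case delivery rate $R_u=\sum_{k\le\min\{N,K\}}\prod_{j\le k}(1-M_j/N)$. We ask whether this can be improved when each user independently draws an uncoded cache from an arbitrary distribution that depends on its capacity, and delivery is unrestricted. Suppose that, among the $\min\{N,K\}$ smallest caches, each capacity is positive and occurs $n$ times. We prove a sharp threshold at $n=(1+o(1))\sqrt{12R_u}$ as $R_u\to\infty$. Above it, $R_u$ is exactly optimal. Below it, a placement tuned to the capacities does strictly better. The non-asymptotic condition $n\ge5\sqrt{R_u+9}$ suffices for optimality. We also show that if the capacities are i.i.d., with any distribution, then uniform placement minimizes the expected worst-case rate among these placements.

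## I. Introduction

Coded caching fills the users' memories in a *placement phase*, before demands are known, so that one transmission in the *delivery phase* can help many users. Maddah-Ali and Niesen first designed the caches jointly [1]. They then showed that much of the gain survives in a *decentralized* system, where each user independently stores a uniformly random part of every file [2]. We call this *uniform placement*.

Wang, Li, Tian and Liu [3] applied uniform placement to unequal capacities with $N\ge K$. Amiri, Yang and Gündüz [4], [5] lowered the delivery rate for $N<K$ by grouping users with a common request. They left open how much further the rate can fall. The lower bounds in [3], [5] cover all placements and in general do not meet the achievable rates.

For equal capacities and uncoded caches, the question is settled. Yu, Maddah-Ali and Avestimehr [6] proved that uniform placement is optimal when all users draw their caches from one common distribution. Their converse is related to that of Wan, Tuninetti and Piantanida [7].

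Distinct capacities remove the symmetry on which this result rests. A user knows its own capacity, so the capacity can serve as a label, and users with different labels can favor different bits without communicating. Wang, Cui, Jin, Zou, Li and Xiong [8] numerically optimize one family of capacity-dependent placements. If all capacities differ, the labels can even imitate centralized uncoded placement. Ibrahim, Zewail and Yener [9] solved that problem for $N\ge K$ with three users, or with small or large total memory.

In this paper, we determine how many users must share a label for it to become useless. The answer is asymptotically $\sqrt{12R_u}$, regardless of how skewed the (positive) capacities are. Above this threshold we obtain the exact optimal rate over all decentralized uncoded placements and all delivery codes. To our knowledge, this is the first extension of the decentralized converse of [6] to unequal capacities. We also bound the possible gain below the threshold, and show that no placement rule gains on average when the capacities are i.i.d. Coded placement, which can help even with equal capacities [10], is outside our scope.

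Section II defines the model. Section III presents the results, and Section IV compares them with earlier ones. Section V concludes, and the appendices prove the threshold theorem.

*Notations:* We write $[1:K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The symbol $\bar\oplus$ denotes XOR after appending zeros to the shorter arguments.

## II. System Model

The files $W_1,\dots,W_N$ consist of $F$ independent uniform bits each. The capacity vector is $\mu=(M_1,\dots,M_K)$, with $0\le M_1\le\dots\le M_K<N$.

A *placement rule* $\pi$ assigns to each $F$ and each capacity $M$ a distribution, measurable in $M$, on sets of at most $MF$ of the $NF$ bit positions. User $k$ draws a set from the distribution for $M_k$, independently of the files and the other users. It stores the bits $Z_k$ in these positions.

In the delivery phase, the position sets and the demands $d_1,\dots,d_K$ are known to everyone. The server broadcasts an arbitrary function $X$ of the files, of at most $RF$ bits. The rate $R$ is achievable if, for every demand vector, each user $k$ recovers $W_{d_k}$ from $(X,Z_k)$ with error probability tending to zero as $F\to\infty$. Let $R_\pi(\mu)$ be the infimum of the achievable rates, and let
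$$R^*(\mu)=\inf_\pi R_\pi(\mu).$$
The rule in this infimum may be tuned to $\mu$. Our lower bounds therefore hold even if the designer knows the number of users and all their capacities.

Put $m=\min\{N,K\}$, $p_k=1-M_k/N$, $P_0=1$, and
$$P_k=\prod_{j\le k}p_j,\qquad T_k=\sum_{j=k}^mP_j,\qquad \Phi(g)=\sum_{k=1}^m\prod_{j\le k}g_j .$$
Thus $R_u=R_u(\mu)=\Phi(p_1,\dots,p_m)=T_1$. A *class* is a maximal set of users **in $[1:m]$** with the same capacity.

## III. Decentralized Coded Caching

We begin with an example of a capacity acting as a label.

**Example 1.** Let $N=2$ and $\mu=(1/8,1/4,1/2,1)$, as in [4, Example 1]. The rate obtained there is $R_u=225/128\approx1.758$.

Cut each file $W_i$ into 16 equal pieces $W_i^{(j)}$. A user of capacity $1/8$ stores piece 1 of both files, and a user of capacity $1/4$ stores pieces 2 and 3. Larger caches store pieces 1, 2 and 3. The server sends pieces 4 to 16 of both files, $W_{d_1}^{(2)}\oplus W_{d_2}^{(1)}$, and $W_{d_1}^{(3)}$. The rate is $28/16=1.75$.

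The same rule does badly when a label repeats. For two users of capacity $1/8$ it needs rate $1.875$, whereas uniform placement needs about $1.816$. ∎

### A. Placement Phase

Fix a rule. Let $g(M,\beta)$ be the probability that a user of capacity $M$ does *not* store position $\beta$. Write $\langle\cdot\rangle$ for the average over all $NF$ positions. The capacity constraint gives
$$\langle g(M,\beta)\rangle\ge1-M/N. \tag{1}$$
The standard converse argument of [6], [7] takes the following form.

**Lemma 1.** $R_\pi(\mu)\ge\limsup_{F\to\infty}\big\langle\Phi\big(g(M_1,\beta),\dots,g(M_m,\beta)\big)\big\rangle$.

*Proof.* Let $d_1,\dots,d_m$ be distinct. Let $V_k$ consist of all position sets, $Z_1,\dots,Z_k$, and $W_{d_1},\dots,W_{d_{k-1}}$. Fano's inequality gives
$$H(X|V_k)\ge H(W_{d_k}|V_k)+H(X|V_{k+1})-o(F),$$
with the term $H(X|V_{k+1})$ omitted for $k=m$. The caches are independent, so $H(W_{d_k}|V_k)$ is the sum of $\prod_{j\le k}g(M_j,\beta)$ over the positions $\beta$ of file $d_k$. Sum over $k$, and average over the $N$ cyclic shifts of the file indices. ∎

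### B. Delivery Phase

For $N\ge K$, the next lemma is [3, Theorem 3]. To cover $N<K$, we apply the leader identity of [6, Lemma 1] one bit at a time.

**Lemma 2.** Uniform placement achieves every rate above $R_u(\mu)$.

*Proof.* Group the users by request, and call the first user of each group its leader. Let the leaders be $k_1<\dots<k_s$. Each user ignores a random part of its cache, so that it retains the same fraction of every file as its leader. These choices can be fixed as part of the delivery code. Denote the fraction retained by user $k$ by $q'_k$.

Let $W_{i,V}$ be the bits of $W_i$ retained by exactly the users in $V$. With probability tending to one, each $W_{i,V}$ can be zero-padded to length
$$L_V=\Big\lceil F\prod_{k\in V}q'_k\prod_{k\notin V}(1-q'_k)+F^{2/3}\Big\rceil .$$
For a set $S$ of users, put $X_S=\bar\oplus_{k\in S}W_{d_k,S\setminus\{k\}}$. If $S$ contains a leader, and $k_i$ is the first one, send the first $L_{S\setminus\{k_i\}}$ bits of $X_S$. Since $k_j\ge j$ and $s\le m$, the total length is
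$$F\sum_{i\le s}\prod_{j\le i}p_{k_j}+o(F)\le FR_u+o(F).$$

User $k$ obtains $W_{d_k,S\setminus\{k\}}$ from $X_S$ and its cache. It therefore suffices to recover bit $t$ of $X_S$, for every $S$ and $t$. Call a group *active* if it has a member $k\in S$ with $L_{S\setminus\{k\}}\ge t$. Only active groups contribute to this bit. For fixed $t$, activity depends only on the *type* of $S$, meaning its number of members in each group.

Among the leaders in $S$, the first has the longest subfile. Hence the bit was sent if $S$ contains the leader of an active group.

Otherwise, add the leaders of all active groups to $S$ to form $S^+$. Let $V$ range over the sets that pick one member of $S^+$ from each active group. Every $S^+\setminus V$ has the same type as $S$. The $t$-th bits of the messages $X_{S^+\setminus V}$ sum to zero, because each term $W_{d_k,S^+\setminus(V\cup\{k\})}$ occurs twice: exchange $k$ with the member of $V$ in its group. One of these messages is $X_S$. Every other one is indexed by a set containing an active leader, so its $t$-th bit was sent. ∎

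### C. Delivery Rate Analysis

**Theorem 1.** Let $N$, $K$ and $\mu$ be as in Section II, and let $n$ be a positive integer.

**(a)** If every class has at least $n\ge5\sqrt{R_u+9}$ members, then $R^*(\mu)=R_u$.

**(b)** For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$, with the following property. If every class has at least $n\ge n_0$ members and $R_u\le(1-\varepsilon)n^2/12$, then $R^*(\mu)=R_u$.

**(c)** Let $M_1>0$. If every class has at most $n$ members and $R_u>n^2/12+3n^{4/3}$, then $R^*(\mu)<R_u$. The same conclusion holds if $m\ge2$ and some class has a single member.

**(d)** If every class has at least $n\ge15$ members, then $R^*(\mu)\ge R_u-44(R_u+1)/n^2$.

The proof is in the appendices. With one class, $\Phi$ is a convex function of one variable, and Jensen's inequality suffices. With several classes, $\Phi$ is not convex. We show that it nevertheless lies above its tangent plane at $(p_1,\dots,p_m)$ when the classes are large. The constant 12 comes from the variance $(n^2-1)/12$ of a uniformly chosen position within a class.

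The improving rules in (c) are tuned to $\mu$. The next theorem shows that such gains disappear on average, with no condition on class sizes.

**Theorem 2.** Let the $K$ capacities be drawn i.i.d. from any distribution on $[0,N)$ and then sorted. Every placement rule $\pi$, even one designed for that distribution, satisfies
$$\mathbb E\,R_\pi(\mu)\ge\mathbb E\,R_u(\mu).$$
Uniform placement attains equality.

*Proof.* Write $M_j=G(\xi_j)$, where $G$ is the quantile function and $\xi_1<\dots<\xi_K$ are uniform order statistics. Put $\xi_{K+1}=1$. Given $\xi_{k+1}=t$, the unordered points $\xi_1,\dots,\xi_k$ are i.i.d. uniform on $[0,t]$. Jensen's inequality and (1) give
$$
\begin{aligned}
\mathbb E\Big[\Big\langle\prod_{j\le k}g(M_j,\beta)\Big\rangle\,\Big|\,\xi_{k+1}=t\Big]
&=\Big\langle\Big(\frac1t\int_0^tg(G(s),\beta)\,ds\Big)^k\Big\rangle\\
&\ge\Big(\frac1t\int_0^t\Big(1-\frac{G(s)}N\Big)ds\Big)^k=\mathbb E[P_k\mid\xi_{k+1}=t].
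\end{aligned}
$$
Take expectations and sum over $k\le m$. Since $\Phi\le m$, Lemma 1 and the reverse Fatou lemma give the inequality. Lemma 2 gives equality for uniform placement. ∎

## IV. Comparison with the State-of-the-Art and Numerical Results

Take $N=100$ and $K=200$, with 50 users of each capacity $0.5$, $1$, $1.5$ and $2$. Here $R_u\approx74.55$ and $5\sqrt{R_u+9}<46$, so Theorem 1(a) applies.

| Scheme or bound | Rate |
|---|---|
| Uncoded delivery | 99.25 |
| Scheme of [3], applied to $N<K$ | 97.84 |
| Scheme of [4], [5] | 82.16 |
| **Optimum $R^*(\mu)$** | **74.55** |
| Cut-set bound (also valid for coded placement) | 37.50 |

The rate of [4] can thus be reduced by about $9.3\%$ in this system. No decentralized uncoded placement, with any delivery code, can reduce it further.

The placements optimized in [8] are rules in our sense. For equal file sizes and under Theorem 1(a) or (b), none of them has worst-case rate below $R_u$.

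The numerical study in [4] uses $M_k=\alpha^{K-k}M$. For $0<\alpha<1$, $0<M<N$ and $m\ge2$, all classes are singletons, so Theorem 1(c) gives a tuned rule that beats $R_u$. Such a rule also exists for almost every profile drawn i.i.d. from a continuous distribution. By Theorem 2, however, no single rule beats uniform placement on average over those profiles.

## V. Conclusions

Among decentralized uncoded placements, capacities stop being useful as labels once each is shared by about $\sqrt{12R_u}$ of the $\min\{N,K\}$ users with the smallest caches. From that point on, the optimal rate is exactly $R_u$. Below the threshold we have bounded $R^*(\mu)$ but not determined it. In particular, we do not know whether the order $1/n^2$ in Theorem 1(d) is attained.

## Appendix A: Proof of Theorem 1(a) and (d)

In Appendices A and B, every class has at least $n\ge15$ members, and $\nu=(n^2-1)/12\ge18$.

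### 1) Reduction to blocks

For $g\in[0,1]^m$ that is constant on classes, put $\delta_k=g_k/p_k-1$ and
$$D=\Phi(g)-R_u-\sum_kT_k\delta_k .$$
By Lemma 1 and (1), if $D\ge-\gamma$ for all such $g$, then $R^*(\mu)\ge R_u-\gamma$. By continuity, we may assume that all $g_k>0$.

Let $\sigma_k=T_k/P_{k-1}=p_k+p_kp_{k+1}+\cdots$, with $\sigma_{m+1}=0$. Since $p_k$ is nonincreasing in $k$, so is $\sigma_k$. Moreover,
$$\sigma_k=p_k(1+\sigma_{k+1}),\qquad\sigma_k\le R_u,\qquad(1-p_k)\sigma_k\le p_k,\qquad\sigma_k\delta_k\le1. \tag{2}$$

Define $w_k=\sqrt{g_k/p_k}$, $y_k=\prod_{j<k}w_j$, $x_k=y_k-1$, and
$$c_k=-\delta_kx_k^2-2(w_k-1)^2y_k .$$
For $f(y)=y^2-1-2(y-1)^2$, direct expansion gives
$$f(y_{k+1})-f(y_k)=\delta_k+c_k. \tag{3}$$
Multiply (3) by $T_k$ and sum by parts. Since $\Phi(g)=\sum_kP_ky_{k+1}^2$ and $x_1=0$, we get
$$D=2\sum_{k=1}^mP_kx_{k+1}^2+\sum_{k=1}^mT_kc_k\ \ge\ \sum_{k=1}^mP_{k-1}(2x_k^2+\sigma_kc_k). \tag{4}$$

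Cut each class into *blocks* of consecutive users, with lengths in $[n,2n)$. Within a block of length $\ell$, renumber the users $i=0,\dots,\ell-1$, and drop the index from the constants $p,g,w,\delta$. Then $y_i=y_0w^i$. Put $q=1-p$ and $\sigma=\sigma_0$. Up to a positive factor, the block contributes
$$B=\sum_{i<\ell}p^i(2x_i^2+\sigma_ic_i)$$
to the right side of (4).

### 2) A variance estimate

Let $A(z)=A_\ell(z)=\sum_{i<\ell}z^i$. For $0<z\le1$, let $\lambda(z)$ and $v(z)$ be the mean and variance of the distribution $z^i/A(z)$ on $\{0,\dots,\ell-1\}$. When $r$ and $rw^2$ lie in $(0,1]$, define
$$h_r=\frac{\sqrt{A(r)A(rw^2)}}{A(rw)}-1,\qquad\zeta=1-\min\{r,rw^2\}.$$

**Lemma 3.** We have
$$\sum_ir^ix_i^2\ge2h_r\sum_ir^iy_i,\qquad 2h_r\ge\frac{r(w-1)^2}{1/\nu+\zeta^2}. \tag{5}$$
The quantity $h_r$ is nondecreasing in $\ell$. For $w<1$, $h_1$ grows as $w$ decreases, and
$$(1+h_1)^2\ge\ell\,\frac{1-w}{1+w}. \tag{6}$$
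Finally, $\ln A$ is convex on $(0,1]$.

*Proof.* The first inequality in (5) is AM–GM applied to
$$\sum_i r^ix_i^2=y_0^2A(rw^2)+A(r)-2y_0A(rw).$$

For $z=e^{-2\alpha}<1$, differentiating $\ln A$ twice with respect to $\ln z$ gives
$$v(z)=\frac14\Big(\frac1{\sinh^2\alpha}-\frac{\ell^2}{\sinh^2\ell\alpha}\Big),$$
which increases with $\ell$. Put $\nu_\ell=(\ell^2-1)/12\ge\nu$. Since $\cosh jt-1\ge j^2(\cosh t-1)$ for integers $j$,
$$\Big(\frac{\sinh\ell\alpha}{\ell\sinh\alpha}\Big)^2=\frac1{\ell^2}\sum_{i,j<\ell}\cosh\big(2(i-j)\alpha\big)\ge1+4\nu_\ell\sinh^2\alpha .$$
As $4\sinh^2\alpha=(1-z)^2/z$, this yields
$$\frac1{v(z)}\le\frac1{\nu_\ell}+\frac{(1-z)^2}z. \tag{7}$$

Writing a second difference as a double integral, we have
$$2h_r\ge2\ln(1+h_r)=\int_1^w\!\!\int_1^w\frac{v(rst)}{st}\,ds\,dt .$$
This proves both monotonicity claims and, with (7), the second inequality in (5). Inequality (6) follows from $(1+h_1)^2=\ell\frac{1-w}{1+w}\cdot\frac{1+w^\ell}{1-w^\ell}$.

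Lastly, $\lambda(z)\le(\ell-1)z\le\nu_\ell z$ and $(1-z)\lambda(z)\le z$. So (7) gives $\lambda/v\le z+(1-z)=1$, and $(\ln A)''=(v-\lambda)/z^2\ge0$. ∎

### 3) The block inequality

**Lemma 4.** If $B<0$, then $\delta>-3/\nu$, $q<3/\nu$ and $\sigma>\nu/2-7$.

*Proof.* We will use the inequality
$$2/\nu+2t^2\le t\qquad(3/\nu\le t\le1/3), \tag{8}$$
which holds at both endpoints and hence, by convexity, throughout.

Put $\tau=p^{\ell-1}\sigma_{\ell-1}$. By (2), $p^i\sigma_i=\sum_{j=i+1}^{\ell-1}p^j+\tau$. Therefore
$$B=B_0+\tau C,\qquad B_0=\sum_{j<\ell}p^j\Big(2x_j^2+\sum_{i<j}c_i\Big),\qquad C=\sum_{i<\ell}c_i .$$

*Step 1: $B_0\ge0$ if $\delta\le0$.* Put $a=1-A(g)/A(p)$ and $b=-\delta\lambda(p)\ge0$. By (3), and then by minimizing over $y_0$,
$$B_0/A(p)=2(y_0-1)^2-ay_0^2+b\ge b-\frac{2a}{2-a}.$$
Convexity of $\ln A$ gives $a\le1-e^{-b}$. Hence $2a/(2-a)\le2\tanh(b/2)\le b$.

*Step 2: $B\ge0$ if $\delta\le-3/\nu$.* By Step 1, it suffices to show that $C\ge0$. By (5),
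$$C\ge2(1-w)\big[(1+w)h_1-(1-w)\big]\sum_iy_i .$$
If $|\delta|\le1/3$, the bracket is nonnegative by (5) with $\zeta=|\delta|$, together with (8). If $|\delta|>1/3$, then $\ell|\delta|\ge4$. Now (6) gives $(1+w)(1+h_1)\ge2$, so the bracket is again nonnegative.

*Step 3: $B\ge0$ if $q\ge1/3$.* We have $0\le\tau\le p^\ell/q$. Let $B_\infty=B_0+(p^\ell/q)C$, which is $B$ with every $\sigma_i$ replaced by $p/q$. If $\delta\ge0$, then $C\le0$ and $B\ge B_\infty$. If $\delta\le0$, then $B\ge\min\{B_0,B_\infty\}$. So it suffices to show that $B_\infty\ge0$.

By the first inequality in (5), this follows from
$$(2-p-g)(1+h_p)\ge2(1-\sqrt{pg}).$$
Since $h_p$ is nondecreasing in $\ell$, we may verify this with $\ell=14$. After multiplying by $A_{14}(\sqrt{pg})$ and squaring, it becomes
$$(g-p)^2A_{14}(p)A_{14}(g)\ge4(g^7-p^7)^2 .$$
Chebyshev's sum inequality gives $\sum_{i=0}^6g^ip^{6-i}\le A_7(g)A_7(p)/7$. We have $A_7(p)\le3$. Also $A_7(g)\le4(1+g^7)$, because $g^i+g^{7-i}\le1+g^7$. Using $A_{14}(z)=(1+z^7)A_7(z)$, we obtain
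$$4\Big(\sum_{i=0}^6g^ip^{6-i}\Big)^2\le\frac{48}{49}A_{14}(p)A_{14}(g),$$
as required.

*Step 4: the case $\delta>-3/\nu$ and $q<1/3$.* Put $\rho=\sigma/p$, so that $\rho q\le1$ and $\rho\le1+\sigma$. We claim that $B\ge0$ whenever
$$2\rho\,(1/\nu+q^2)\le1. \tag{9}$$
Indeed,
$$B\ge\sum_i p^i(2-\sigma_i\delta)x_i^2-2\sigma(w-1)^2\sum_i p^iy_i .$$
Apply (5) with $r=p$. If $\delta\ge0$, then $2-\sigma_i\delta\ge1$ and $\zeta=q$. If $\delta<0$, then $2-\sigma_i\delta\ge2$ and $\zeta\le q+3/\nu$, so $1/\nu+\zeta^2\le2(1/\nu+q^2)$. The claim follows in both cases.

If $q\ge3/\nu$, then (9) follows from (8) and $\rho q\le1$. If $\sigma\le\nu/2-7$, then $\rho'=\max\{\rho,3\}$ lies in $[3,\nu/2-6]$ and satisfies $\rho'q\le1$. The left side of (9) is then at most $2\rho'/\nu+2/\rho'$. This convex function of $\rho'$ is at most 1 at both endpoints, so (9) holds. ∎

### 4) Completion

Under (a), we have $n\ge15$ and $\nu\ge2R_u+18$. Hence $\sigma\le R_u\le\nu/2-7$ in every block. Lemma 4 and (4) give $D\ge0$. Together with Lemma 2, this proves (a).

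For (d), consider a block with $B<0$. Lemma 4 gives $-3/\nu<\delta\le q/p<3.6/\nu$, so $|w-1|\le1.8/\nu$. Discarding the nonnegative blocks in (4), and the terms $(2-\sigma_k\delta_k)x_k^2$ in the others, gives
$$D\ge-\frac{3.6}\nu\sum_{k=1}^mT_k|y_{k+1}-y_k| .$$
Now use $|t|=2t^+-t$ and $2T_k(w_k-1)\le T_k\delta_k\le P_{k-1}$ to get
$$\sum_kT_k|y_{k+1}-y_k|\le\sum_kP_{k-1}y_k-\sum_kP_k(y_{k+1}-1)\le1+R_u .$$
Since $3.6/\nu\le44/n^2$, part (d) follows. ∎

## Appendix B: Proof of Theorem 1(b)

Step 4 loses a factor of two through the term $\sigma_i\delta x_i^2$. We recover it by adding a telescoping correction.

After decreasing $\varepsilon$, we may assume that $\varepsilon\le1/4$ and $R_u\le(1-\varepsilon)\nu$. Asymptotic notation refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters. Put $\eta=\varepsilon/20$, $\kappa=\varepsilon\nu$, and
$$\theta(y)=2(1-2\eta)\min\{(y-1)^2,\eta^2\},\qquad\psi(y)=\int_1^y\theta(s)\,ds,\qquad\Delta_k=\psi(y_{k+1})-\psi(y_k).$$

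The weights $\tilde T_k=P_{k-1}(\sigma_k-\kappa)^+$ satisfy $0\le\tilde T_k-\tilde T_{k+1}\le P_k$. Also $\psi(y)\le\eta(y-1)^2$. Summation by parts gives
$$\sum_k\tilde T_k\Delta_k\le\eta\sum_{k:\,\sigma_k>\kappa}P_kx_{k+1}^2. \tag{10}$$

Call a block *heavy* if $\sigma>\kappa-1$. For large $n$, the other blocks have $B\ge0$ by Lemma 4. If $\sigma_k>\kappa$, then by (2) both $k$ and $k+1$ lie in heavy blocks. By (4) and (10), it therefore suffices to prove, for every heavy block, that
$$B'=\sum_ip^i\omega_i\ge0,\qquad\text{where }\ \omega_i=(2-\eta)x_i^2+\sigma_ic_i+(\sigma_i-\kappa)^+\Delta_i .$$

In a heavy block, $q\le1/\sigma=O(n^{-2})$ and $\delta\le1/\sigma$. The function $\theta$ is $4\eta$-Lipschitz and is constant beyond $1+\eta$. Treating $y_i\le2$ and $y_i>2$ separately, we find that for $w\ge3/4$,
$$\Delta_i\ge\theta(y_i)y_i(w-1)-4\eta(w-1)^2y_i. \tag{11}$$

*Case 1: $w\ge1$.* Here $w^\ell=1+o(1)$. Suppose first that some $|x_i|>\eta$. Then all $|x_i|\ge\eta/2$, so $y_i=O(x_i^2)$. Since $\Delta_i\ge0$ and $\sigma(w-1)^2\le\delta/4=o(1)$, we get $\omega_i\ge(1-\eta-o(1))x_i^2\ge0$.

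Suppose instead that all $|x_i|\le\eta$. Then $\theta(y_i)y_i(w-1)\ge(1-4\eta)\delta x_i^2$. Moreover,
$$\delta\big[\sigma_i-(1-4\eta)(\sigma_i-\kappa)^+\big]\le\kappa/\sigma+4\eta .$$
So (11) gives
$$\omega_i\ge(2-5\eta-\kappa/\sigma)x_i^2-(2+4\eta)\sigma(w-1)^2y_i .$$
Put $u=\sigma/\nu\in[\varepsilon-o(1),\,1-\varepsilon]$. By (5) with $r=p$ and $\nu q^2=o(1)$,
$$B'\ge\big[2-\varepsilon/u-2u-9\eta-o(1)\big]\,\nu(w-1)^2\sum_ip^iy_i .$$
The concave function $2-\varepsilon/u-2u$ is at least $2\varepsilon/3>9\eta$ at both ends of the range of $u$. Hence $B'\ge0$.

*Case 2: $1-\sqrt\varepsilon/n\le w<1$.* For all $y>0$,
$$\theta(y)y\le2(1-\eta)(y-1)^2\le(1+w)(y-1)^2 .$$
So (11) gives
$$\omega_i\ge(2-\eta)x_i^2-(2+4\eta)\sigma(w-1)^2y_i .$$
In (5) with $r=p$, we have $\zeta\le q+2\sqrt\varepsilon/n$, and thus $\nu\zeta^2\le\varepsilon/3+o(1)$. It follows that $B'\ge0$, because $(2-\eta)(1-\varepsilon/3)>(2+4\eta)(1-\varepsilon)$.

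*Case 3: $w<1-\sqrt\varepsilon/n$.* Here $\Delta_i\ge-2\eta^2(1-w)y_i$ and $\sigma-2n\le p^i\sigma_i\le\sigma$. Drop the term $(2-\eta)x_i^2$ and apply (5) with $r=1$:
$$B'\ge2\sigma(1-w)\big[(1-o(1))h_1-(1-w)-\eta^2\big]\sum_iy_i .$$
Monotonicity of $h_1$, and (5) at $w=1-\sqrt\varepsilon/n$, give
$$h_1\ge\frac{\varepsilon}{24+8\varepsilon+o(1)}\ge\frac\varepsilon{27}.$$
If $1-w\le\varepsilon/30$, the bracket is positive, since $\eta^2\le\varepsilon/1600$. Otherwise (6) gives $(1+h_1)^2\ge n\varepsilon/60$, and the bracket is again positive for large $n$.

Thus $D\ge0$, and Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 1(c)

Let $\delta_1,\dots,\delta_m$ be any numbers that are constant on classes. Split every file into two halves. A user of capacity $M_k$, $k\le m$, stores a uniformly random fraction $1-p_k(1+t\delta_k)$ of each first half, and a fraction $1-p_k(1-t\delta_k)$ of each second half. Users of other capacities use uniform placement.

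Since $0<p_k<1$, this is a valid rule for small $t$, and the users keep their order in each half. Applying Lemma 2 to the two halves gives the rate
$$R_u+\tfrac12t^2Q+O(t^4),\qquad Q=\sum_kP_k\Gamma_k^2-\sum_kT_k\delta_k^2,\qquad\Gamma_k=\sum_{j\le k}\delta_j .$$
It suffices to make $Q$ negative.

Suppose that $m\ge2$ and some class is a singleton. Its variable has no square term in $Q$, but has a positive cross term with every other class. Hence $Q$ takes negative values.

Now suppose that all classes have at most $n$ members and $R_u>n^2/12+3n^{4/3}$. Put $J=\lfloor2n^{1/3}\rfloor\ge\max\{2,n^{1/3}\}$. Since $m\ge R_u>Jn$, there are more than $J$ classes. Let $u_c=(-1)^c\sin(\pi c/J)$. On class $c\le J$, of size $\ell_c$, set $\delta_k=(u_c-u_{c-1})/\ell_c$. Set $\delta_k=0$ on the later classes, where $\Gamma_k$ then vanishes as well.

If $\Gamma$ moves linearly from $a$ to $b$ across a class of size $\ell$, then over that class
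$$\sum\Gamma_k^2=\frac{\ell(a+b)^2}4+(b-a)^2\Big(\frac\ell{12}+\frac1{6\ell}\Big)+\frac{b^2-a^2}2 .$$
The last terms telescope to zero. On the first $J$ classes, $P_k\le1$ and $T_k\ge R_u-Jn+1$. Hence
$$Q\le\sum_{c=1}^J\Big[\frac{\ell_c}4(u_c+u_{c-1})^2+\Big(\frac{\ell_c}{12}-\frac{R_u-Jn}{\ell_c}\Big)(u_c-u_{c-1})^2\Big].$$
Each summand is nondecreasing in $\ell_c$, so we may replace $\ell_c$ by $n$. We have
$$\sum_c(u_c+u_{c-1})^2=2J\sin^2\frac\pi{2J},\qquad\sum_c(u_c-u_{c-1})^2=2J\cos^2\frac\pi{2J}.$$
Using $\tan\frac\pi{2J}\le\frac2J$ and $Jn+n^2/J^2\le3n^{4/3}$, we conclude that
$$Q\le\frac{2J}n\cos^2\frac\pi{2J}\,\Big[\frac{n^2}{12}+Jn+\frac{n^2}{J^2}-R_u\Big]<0 .$$
This proves (c). ∎
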